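\documentclass[numbers]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Sharp Stochastic Separation Theorems for Small Networks of Uncorrelated Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An error of an Artificial Intelligence (AI) system can be isolated by a few threshold neurons which fire together on the error and on no correctly processed example. Two neurons with nearly opposite weights always suffice, but such a corrector is fragile. We find the capacity of correctors made of any fixed number $k\geq2$ of uncorrelated, or boundedly correlated, neurons for every isotropic log-concave distribution in $\Real^n$. The probability of separating a typical point from $M$ random points drops from nearly one to nearly zero at an explicit value of $M$. This value is at least exponential in $n$, and we locate it up to a factor $1+o(1)$. Each additional neuron multiplies the capacity by at least $c\sqrt n$, which is the true order for normal data, and by at most $n^{3+o(1)}$. For uncorrelated neurons we also determine when all points of the sample are separable. The results are illustrated with closed formulas for the ball and for the normal distribution.
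\end{abstract}

\end{frontmatter}

\section{Introduction}

Deployed AI systems make errors, and retraining a system after each of them is rarely possible. Gorban, Burton, Romanenko and Tyukin \cite{GBRT} proposed to attach a {\it corrector} instead: a few threshold neurons which fire on the representation $x\in\Real^n$ of the error and stay silent on correctly processed data. The basic characteristic of a corrector is its {\it capacity}, the number of random data points from which it can separate $x$. For the equidistribution in a ball, \cite{GBRT} gave exponential lower bounds on the capacity of one neuron and of two neurons with uncorrelated, that is orthogonal, weights. That paper ended by asking for explicit estimates of the admissible sample size for general distributions, and for a general theory of separation by small networks.

Much has since been learned about one neuron. Stochastic separation theorems were extended to wide classes of distributions in \cite{GT,GGGMT,GGT}. Exponential capacity for all log-concave distributions \cite{BGP,GGMT} follows from the solution of the slicing problem \cite{KL}. Hayakawa, Lyons and Oberhauser \cite{HLO} placed the capacity of one neuron between $1/(2q_1)$ and $(3n+1)/q_1$, where $q_1$ is the half-space depth of $x$. Pafis \cite{Pafis} expressed $q_1$ for convex bodies through the Cram\'er transform, up to a factor $O(\sqrt n)$.

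Less is known about networks, although they are used in correcting algorithms \cite{TGGP} and in models of memory \cite{GMT}. The argument of \cite{GBRT,TGGP} lets the first neuron cut off a cap and lets the second remove about $n$ remaining points. It certifies a capacity of order $n/q_1$, which is the order of the known {\it upper} bound for one neuron. It therefore does not show that the second neuron helps. To our knowledge, the order of the two-neuron capacity has not been found even for the ball.

In this work we solve the problem for all isotropic log-concave distributions and every fixed $k\geq2$. Separability of a typical point has a sharp threshold at
\begin{equation}\label{eq:intro}
M^*(x)=\frac{k-1}{q(x)}\sum_{j=1}^n\ln(1+\kappa_j),\qquad q(x)\asymp\frac{q_1(x)}{\kappa_1\cdots\kappa_{k-1}}.
\end{equation}
Here $q(x)$ is the least probability of a false alarm of the network, and $\kappa_1\geq\dots\geq\kappa_n=1$ are the ratios of the axes of an explicit ellipsoid attached to $x$. We show that $c\sqrt n\leq\kappa_k\leq\kappa_1\leq n^{3+o(1)}$. Hence {\em $k$ uncorrelated neurons outperform the best single neuron by a factor of order at least $n^{(k-1)/2}\ln n$, and by no more than a power of $n$}.

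The proofs use several known ideas. Exponential tilting was applied to half-space depth in \cite{Pafis}, and the change of variables by the gradient of the logarithmic Laplace transform comes from \cite{Klartag}. Strengthening a weak second moment bound by concentration is due to Frieze \cite{Frieze}. Interpolation by means of restricted isometry goes back to \cite{CT}. An asymptotically sharp threshold for a different non-convex problem, the negative perceptron with Gaussian data, was obtained by moment methods in \cite{MZZ}.

Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:discussion} discusses their consequences and scope, Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} concludes.

\section*{Notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_1$ is the $\ell_1$ norm;
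\item $\|h\|_Q=(h^TQh)^{1/2}$ for a positive definite matrix $Q$;
\item $B_n(r)$ is the ball of radius $r$ centered at $0$, $\vol$ is the Lebesgue volume, and $\mathbf 1=(1,\dots,1)^T\in\Real^k$;
\item $\mu$ is a probability measure on $\Real^n$ with a log-concave density $f$, and $\Omega$ is the interior of its support; $\mu$ is {\it isotropic} if its mean is $0$ and its covariance is $\Id$;
\item $\cM=\{y_1,\dots,y_M\}$ is an i.i.d. sample from $\mu$;
\item $c,C,c_1,\dots$ are positive constants depending only on the parameters $k,\gamma,B$ introduced below; the values of $c$ and $C$ may change between occurrences;
\item $a\asymp b$ means $cb\leq a\leq Cb$, and $a\sim b$ means $a/b\to1$ as $n\to\infty$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

Fix $k<n$, $\gamma\in(0,1]$, and a non-empty set $\cG$ of symmetric $k\times k$ matrices with unit diagonal and all eigenvalues at least $\gamma^2$. An $n\times k$ matrix of weights $U=(u_1,\dots,u_k)$ is {\it admissible} if $U^TU\in\cG$. The uncorrelated neurons of \cite{GBRT} correspond to $\cG=\{\Id\}$. For any $n\times k$ matrix $V$ with columns $v_i$ put
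\[
W(V)=\{y\in\Real^n \mid \ip{v_i}{y}\geq0,\ i=1,\dots,k\}.
\]

\begin{defn}
A point $x$ is separable from $\cM$ if the cone $x+W(U)$ contains no point of $\cM$ for some admissible $U$. The depth of $x$ is $q=q(x)=\inf\mu(x+W(U))$, where the infimum is over admissible $U$.
\end{defn}

For uncorrelated neurons this covers all Boolean combinations and all thresholds. Indeed, a Boolean function which isolates one point can be replaced by a conjunction after changing the signs of some weights \cite[Proposition 1]{GBRT}, and the thresholds can then be raised until all hyperplanes pass through $x$.

Our task is to find the largest $M$ for which $x$ is likely to be separable from $\cM$. To state the answer, let
\[
\Lambda(\theta)=\ln\int e^{\ip{\theta}{y}}d\mu(y),\qquad I(x)=\sup_\theta\,(\ip{\theta}{x}-\Lambda(\theta)).
\]
The set $\{\Lambda<\infty\}$ is open, and $\nabla\Lambda$ maps it diffeomorphically onto $\Omega$. For $x\in\Omega$ let $\lambda=\lambda(x)$ solve $\nabla\Lambda(\lambda)=x$. The tilted measure
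\[
d\nu=e^{\ip{\lambda}{y-x}+I(x)}d\mu
\]
is a log-concave probability measure with mean $x$ and covariance $\Sigma=\nabla^2\Lambda(\lambda)$. Define
\[
Q=(\Sigma^{-1}+\lambda\lambda^T)^{-1},\qquad \tau=(1+\lambda^T\Sigma\lambda)^{1/2},\qquad m=e^{-I(x)}/\tau\leq1.
\]
Let $\sigma_1^2\geq\dots\geq\sigma_n^2$ be the eigenvalues of $Q$, with orthonormal eigenvectors $e_1,\dots,e_n$. Informally, the $\sigma_j$ are the widths of the least probable cap through $x$. Finally, put
\[
\kappa_j=\frac{\sigma_j}{\sigma_n},\qquad S=\sum_{j=1}^n\ln(1+\kappa_j),\qquad M^*=M^*(x)=\frac{(k-1)S}{q}.
\]
For $k$ uncorrelated neurons we write $q_k$ and $M_k^*$. Thus $q_1$ is the half-space depth.

\section{Mathematical Background and Main Results}\label{sec:main}

We rely on the following known facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave. An isotropic log-concave density $g$ on $\Real^d$ satisfies $g(p)\geq c_d$ for $\|p\|\leq c_d$, and $g(p)\leq C_de^{-c_d\|p\|}$ everywhere, with constants depending only on $d$ \cite{LV,BGVV}.
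\item[(F2)] A log-concave probability density on $\Real^n$ with covariance $\Sigma$ is bounded by $C^n(\det\Sigma)^{-1/2}$ (the slicing theorem \cite{KL}).
\item[(F3)] Fix $D$, and let $z_1,\dots,z_N$, $N\leq n^D$, be independent isotropic log-concave vectors in $\Real^n$. For large $n$, with probability at least $1-\exp(-n^c)$, one has $\frac n2\|\xi\|^2\leq\|\sum\xi_jz_j\|^2\leq2n\|\xi\|^2$ for all $\xi$ with at most $\lceil n/\ln^4n\rceil$ non-zero coordinates \cite[Section 3.2.1]{ALPT}.
\item[(F4)] There is $c_0\in(0,1/2)$ such that $\mu\{I\leq c_0n\}\leq e^{-n}$ for isotropic $\mu$ and large $n$. This is (F2) combined with the bound $\vol\{I\leq s\}^{1/n}\leq C\sqrt{s/n}$ for $C\leq s\leq n$ \cite{Paouris,BGP}.
\end{itemize}
In Sections \ref{sec:depth} and \ref{sec:threshold} the point $x\in\Omega$ is fixed, and we move the origin to $x$.

\subsection{False alarms of a small network}\label{sec:depth}

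\begin{thm}\label{thm:depth}
For every $k\geq1$, every log-concave $\mu$ and every $x\in\Omega$,
\[
q(x)\asymp q_*:=\frac{m}{\kappa_1\cdots\kappa_{k-1}}.
\]
In particular, $q_1\asymp m$ and $q_k/q_{k+1}\asymp\kappa_k$.
\end{thm}

{\it Proof of Theorem \ref{thm:depth}.} We first describe $\mu$ near $x$. Put
\[
t=\ip{\lambda}{y},\qquad H_R=\{y\mid t\geq-R\},\qquad d\pi=m^{-1}e^{t-|t|}d\mu .
\]
The measure $\pi$ is log-concave, and for $R\geq0$
\begin{equation}\label{eq:compare}
m\pi\leq\mu\ \text{ everywhere},\qquad \mu\leq e^{2R}m\pi\ \text{ on }H_R.
\end{equation}

\begin{lem}\label{lem:local}
We have $\|\lambda\|_Q\leq1$. If $h_1,\dots,h_d$, $d\leq k+1$, are $Q$-orthonormal, then the density of $p=(\ip{h_i}{y})_{i\leq d}$ under $\pi$ is at least $c$ on $B_d(c)$ and at most $Ce^{-c\|p\|}$ everywhere.
\end{lem}
{\it Proof of Lemma \ref{lem:local}.} For $\lambda=0$ this is (F1). Otherwise, after adjoining one vector, which is later integrated out, and rotating, we may assume that $h_1=\lambda/\|\lambda\|_Q$. Since $Q=\Sigma-\Sigma\lambda\lambda^T\Sigma/\tau^2$, we have $Q\lambda=\Sigma\lambda/\tau^2$. Hence $\beta:=\|\lambda\|_Q=(1-\tau^{-2})^{1/2}$, and the vectors $h_1/\tau,h_2,\dots,h_d$ are $\Sigma$-orthonormal. The corresponding marginal $g$ of $\nu$ is isotropic. As $d\pi=\tau e^{-|t|}d\nu$, the density of $p$ is $e^{-\beta|p_1|}g(p_1/\tau,p_2,\dots,p_d)$. It remains to use (F1) and $\beta+1/\tau\geq1$. $\square$

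Call an $n\times k$ matrix $V$ {\it well conditioned} if its singular values lie in $[\gamma/2,2\sqrt k]$. Admissible matrices are well conditioned. For such $V$ the singular values $\alpha_1\geq\dots\geq\alpha_k$ of $Q^{1/2}V$ satisfy
\begin{equation}\label{eq:alpha}
\alpha_i\leq C\sigma_i,\qquad \alpha_k\geq c\sigma_n.
\end{equation}
Set
\[
\omega(V)=\prod_{i<k}\frac{\alpha_k}{\alpha_i},\qquad \varphi_V(y)=\min_i\frac{\ip{v_i}{y}}{\sigma_n},\qquad W_s(V)=\{\varphi_V\geq s\}.
\]

\begin{lem}\label{lem:box}
There is a constant $s_0>0$ such that for well conditioned $V$ and $\|h\|_Q\leq1$
\[
\mu\big(W_{s_0}(V)\cap\{|\ip hy|\leq1\}\big)\geq c\,m\,\omega(V)\geq c\,(\alpha_k/\sigma_n)^{k-1}q_*\geq c\,q_*.
\]
\end{lem}
{\it Proof of Lemma \ref{lem:box}.} Let $A=V^TQV$. The columns of $VA^{-1/2}$ are $Q$-orthonormal. If $h$ is not in their span, adjoin one more vector so that it is. Require that $V^Ty\in[c_1\alpha_k,2c_1\alpha_k]^k$ and that the extra coordinate, if any, lies in $[0,c_1]$. In the coordinates $p$ this is a set of volume at least $c_1^{k+1}\omega(V)$ on which $\|p\|\leq3c_1\sqrt k$. For small $c_1$ the claim follows from Lemma \ref{lem:local}, (\ref{eq:compare}) and (\ref{eq:alpha}). $\square$

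Lemma \ref{lem:box} gives $q\geq cq_*$. For the converse let $\theta=\pm c_2e_n/\sigma_n$, with $c_2$ small and the sign chosen so that $\|\lambda+\theta\|\geq c_2/\sigma_n$. The unit vector $b=(\lambda+\theta)/\|\lambda+\theta\|$ has $\|b\|_Q\leq C\sigma_n$. Take a $k$-dimensional subspace containing $b,e_1,\dots,e_{k-1}$ and an admissible $U$ with columns in this subspace. Rotate $U$ within the subspace so that $U\mathbf 1$ is a positive multiple of $b$. Then
\[
(\det U^TQU)^{1/2}\geq\gamma^k\sigma_1\cdots\sigma_{k-1}\sigma_n.
\]
Let $p$ be the coordinates given by a $Q$-orthonormal basis of the span of $u_1,\dots,u_k,\theta$. On $W(U)$ we have $0\leq\ip{u_i}{y}\leq k\ip by\leq C\sigma_n\|p\|$. So the part of this cone with $\|p\|\leq1$ has $p$-volume at most $C/(\kappa_1\cdots\kappa_{k-1})$.

On $W(U)$ we also have $t\geq-\ip\theta y\geq-c_2\|p\|$, and hence $d\mu\leq me^{2c_2\|p\|}d\pi$. For small $c_2$, Lemma \ref{lem:local} bounds $\mu(W(U))$ by the integral of $Cme^{-c\|p\|}$ over the cone. By homogeneity this integral is at most $Cq_*$. $\square$

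\subsection{Separation of a single point by $k$ neurons}\label{sec:threshold}

\begin{defn}
A point $x\in\Omega$ is $B$-regular if $\kappa_1\leq n^B$ and $S\geq\frac14n\ln n$.
\end{defn}

Section \ref{sec:typical} shows that typical points of an isotropic distribution are regular. At $B$-regular points $S\asymp n\ln n$. Moreover $\kappa_{k-1}\to\infty$ uniformly, because $S\leq k\ln(1+\kappa_1)+n\ln(1+\kappa_{k-1})$. Hence $q\to0$ by Theorem \ref{thm:depth}. The next theorem is our main result.

\begin{thm}\label{thm:main}
Fix $k\geq2$, $\gamma$, $B\geq1$ and $\varepsilon\in(0,1)$. There is $n_0$ such that for $n\geq n_0$, every log-concave $\mu$ on $\Real^n$ and every $B$-regular point $x$, the probability that $x$ is separable from $\cM$ is
\begin{itemize}
\item[(a)] at most $n^{-B}$ if $M\geq(1+\varepsilon)M^*(x)$;
\item[(b)] at least $1-n^{-B}$ if $M\leq(1-\varepsilon)M^*(x)$.
\end{itemize}
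\end{thm}

The proof needs three more lemmas. From now on $n$ is large.

\begin{lem}\label{lem:tail}
There is a constant $R_0\geq1$ with the following property. Let $V$ be well conditioned, $K\supset W(V)$ convex, $\|h\|_Q\leq1$, and $\mu(K\cap\{|\ip hy|\leq R_0\})\leq3q$. Then $\mu(K\cap\{|\ip hy|>R\})\leq Ce^{-cR}q$ for all $R\geq R_0$.
\end{lem}
{\it Proof.} Let $h\neq0$, and let $g$ be the log-concave density of $\ip hy$ under the restriction of $\mu$ to $K$. By Lemma \ref{lem:box} and Theorem \ref{thm:depth}, $g(t_0)\geq c_3q$ for some $|t_0|\leq1$. Put $R_0=1+9/c_3$. The hypothesis forces $g(t_1)\leq c_3q/e$ for some $t_1\in(t_0,R_0]$. By log-concavity, $g(r)\leq c_3q\,e^{-(r-t_1)/(R_0+1)}$ for $r\geq t_1$. The left tail is treated in the same way. $\square$

The cones we deal with are very thin, so we need a perturbation bound with a small {\it relative} error.

\begin{lem}\label{lem:cone}
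Given $c',C',\varepsilon'>0$, there is $\delta>0$ with the following property. Let $X,X'$ be $\Real^k$-valued functions on a space with a finite measure $\varrho$. Suppose that both have log-concave densities which are at least $c'$ on $B_k(c')$ and at most $C'e^{-c'\|p\|}$ everywhere, and that $\int\|X-X'\|^2d\varrho\leq\delta$. Then $\varrho\{X'\in\mathcal C\}\leq(1+\varepsilon')\varrho\{X\in\mathcal C\}$ for every closed cone $\mathcal C$ with apex $0$.
\end{lem}
{\it Proof.} Take any sequence of pairs of such densities $g_l,g_l'$ with $\delta_l\to0$, and any unit vectors $\theta_l$. By integration in polar coordinates, it suffices to show that the ratio of $\int_0^\infty g_l(r\theta_l)r^{k-1}dr$ to the same integral for $g'_l$ tends to $1$ along a subsequence.

Pass to a subsequence along which $\theta_l\to\theta$ and both distributions converge weakly. The two limits coincide and have a log-concave density $g$ with the same bounds. Weakly convergent log-concave densities converge almost everywhere \cite[Proposition 2]{CS}. By concavity of their logarithms, they then converge locally uniformly off the boundary of the support of $g$. The origin is interior to this support, so the ray through $\theta$ meets the boundary at most once. By dominated convergence both integrals tend to $\int_0^\infty g(r\theta)r^{k-1}dr>0$. $\square$

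\begin{lem}\label{lem:rip}
Let $x$ be $B$-regular, $M\leq3M^*$, and $0\leq R\leq D\ln n$ with $D$ fixed. With probability at least $1-\exp(-n^c)$, the vectors $w_j=Q^{-1/2}y_j$ with $y_j\in H_R$ satisfy, for all $\xi$,
\begin{equation}\label{eq:rip}
c\sqrt n\|\xi\|-C\|\xi\|_1\ln^2n\leq\Big\|\sum\xi_jw_j\Big\|\leq C\sqrt n\|\xi\|+C\|\xi\|_1\ln^2n .
\end{equation}
\end{lem}
{\it Proof.} By Lemma \ref{lem:local}, $\pi(\Real^n)\asymp1$ and $\mu(H_R)\geq cm$. Let $\bar\pi$ be the normalization of $\pi$. By (\ref{eq:compare}), the conditional law $\mu(\cdot\,|H_R)$ has density at most $Ce^{2R}$ with respect to $\bar\pi$. So it can be generated from an i.i.d. $\bar\pi$-sequence by rejection sampling, with acceptance probability at least $ce^{-2R}$.

The number of sample points in $H_R$ is binomial with mean at most $Ce^{2R}mM\leq Ce^{2R}S\kappa_1^{k-1}$. This is bounded by a power of $n$. Hence, except with probability $e^{-n}$, these points are among the first $n^{D'}$ terms of the sequence, for a fixed $D'$.

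Under $\bar\pi$ the vector $Q^{-1/2}y$ is log-concave. By Lemma \ref{lem:local}, its mean has norm at most $C$ and its covariance lies between $c\,\Id$ and $C\,\Id$. It is therefore enough to prove (\ref{eq:rip}) for the vectors $z_j$ in (F3). Sort the coordinates of $\xi$ by decreasing modulus and split them into blocks of size $l=\lceil n/\ln^4n\rceil$. The Euclidean norms of all blocks but the first add up to at most $\|\xi\|_1/\sqrt l$. Now apply (F3) to each block. $\square$

\medskip
{\it Proof of Theorem \ref{thm:main}(a).} By monotonicity we may assume $M\leq3M^*$.

{\it Step 1: shrinking the cones.} By Lemma \ref{lem:tail} with $h=\lambda$, there is a fixed $R\geq R_0$ such that $\mu(W(U)\cap H_R)\geq(1-\varepsilon/8)q$ for all admissible $U$. (If the hypothesis of the lemma fails, this is immediate.) The function $s\mapsto\mu(W_s(U)\cap H_R)$ is log-concave by (F1), and it is at least $cq$ at $s_0$ by Lemma \ref{lem:box}. So for a fixed $\eta\in(0,s_0)$ and all admissible $U$,
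\[
\mu(W_\eta(U)\cap H_R)\geq(1-\varepsilon/4)q.
\]
Call $U$ {\it thin} if $\alpha_k\leq L\sigma_n$, and {\it thick} otherwise. By Lemma \ref{lem:box}, the constant $L$ can be chosen so that $\mu(W_\eta(U)\cap H_R)\geq2q$ for thick $U$.

{\it Step 2: counting the networks.} Measure distances between vectors by $\|\cdot\|_Q/\sigma_n$, and between matrices by the maximum over columns. Let $\mathcal N$ be a maximal $\delta$-separated set of admissible matrices, with $\delta=\ln^{-3}n$. In this norm $B_n(1)$ is an ellipsoid with semi-axes $\kappa_j\geq1$. It is covered by $e^S(9/\delta)^n$ balls of radius $\delta/3$. Thus $\ln|\mathcal N|\leq kS+Cn\ln\ln n$.

If $U$ is thin, then one of its columns is within distance $\sqrt kL$ of a combination of the others with coefficients in $[-1,1]$. Specify the index of this column, the covering balls of the other columns, and the coefficients up to $1/\kappa_1$. This confines the column to a ball of radius $C$, which is covered by $(C/\delta)^n$ balls of radius $\delta/3$. Hence $\mathcal N$ has at most $\exp((k-1)S+Cn\ln\ln n)$ thin elements.

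{\it Step 3: the union bound.} The number of sample points in $W_\eta(U)\cap H_R$ is binomial. Its mean is at least $(1+\varepsilon/2)(k-1)S$ for thin $U$, and at least $(1+\varepsilon)kS$ for thick $U$. A binomial variable with mean at least $u\geq n$ is at most $n$ with probability at most $e^{-u}(eu/n)^n$. Since $S\asymp n\ln n$, except with probability $e^{-n}$ every $U\in\mathcal N$ has more than $n$ sample points in $W_\eta(U)\cap H_R$.

Assume this and (\ref{eq:rip}). Suppose that $W(U')\cap\cM=\emptyset$ for an admissible $U'$, and take $U\in\mathcal N$ within $\delta$ of $U'$. For some $i$, at least $n/k$ points $y_j\in H_R$ satisfy $\ip{u_i-u_i'}{y_j}>\eta\sigma_n$. The average of the corresponding $w_j$ then has norm at least $\eta/\delta=\eta\ln^3n$. By (\ref{eq:rip}) this norm is at most $C\ln^2n$, a contradiction. $\square$

\medskip
{\it Proof of Theorem \ref{thm:main}(b).} We construct many nearly optimal cones with small overlaps. We then show that one of them is almost empty, and tilt it to expel the remaining points.

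{\it Step 1: the shape of a nearly optimal cone.} Put $\varepsilon'=\varepsilon/20$ and fix an admissible $U$ with $\mu(W(U))\leq(1+\varepsilon')q$. Let $A=U^TQU$, with eigenvalues $\alpha_i^2$ and orthonormal eigenvectors $o_i$. Write $a=o_k$ and $b=Ua$, so that $\|b\|_Q=\alpha_k$. Lemma \ref{lem:box} and Theorem \ref{thm:depth} give $m\,\omega(U)\leq Cq_*$. Together with (\ref{eq:alpha}) this implies
\begin{equation}\label{eq:shape}
\alpha_i\asymp\sigma_i\ \ (i<k),\qquad \alpha_k\asymp\sigma_n.
\end{equation}

We claim that, for a suitable choice of the sign of $a$,
\begin{equation}\label{eq:positive}
a_i\geq c,\qquad i=1,\dots,k.
\end{equation}
Let $d\in\Real^k$ be a unit vector with non-negative coordinates, and put $\ell=c_4\min\{\alpha_k/|\ip ad|,\alpha_{k-1}\}$. The set $[0,c_4\alpha_k]^k+[0,\ell]d$ lies in the positive orthant and has volume at least $(c_4\alpha_k)^{k-1}\ell$. Its points $z$ satisfy $\|A^{-1/2}z\|\leq c_4(\sqrt k+2)$. For small $c_4$, Lemma \ref{lem:local} yields
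\[
2q\geq\mu(W(U))\geq c\,m\,\omega(U)\,\ell/\alpha_k\geq c\,q\,\ell/\alpha_k .
\]
Since $\alpha_{k-1}/\alpha_k\asymp\kappa_{k-1}\to\infty$, we get $|\ip ad|\geq c$. The set of such $d$ is connected, so $\ip ad$ has constant sign, and (\ref{eq:positive}) follows.

{\it Step 2: a neighbourhood of good cones.} Let $P=(1-\eta)\Id+\eta aa^T$ and
\[
\cV=\{UP+\Delta\mid \|\Delta\|\leq\eta^2,\ \|Q^{1/2}\Delta A^{-1/2}\|\leq\eta^2\}.
\]
For a sufficiently small fixed $\eta$, every $V\in\cV$ is well conditioned. We show that it also has the following properties:
\begin{itemize}
\item[(i)] $W(V)\supset W(U')$ for some admissible $U'$;
\item[(ii)] $\mu(W_{-\eta}(V))\leq(1+\varepsilon/2)q$.
\end{itemize}

For (i), let $G=U^TU$. The Gram matrix of $VP^{-1}$ is $\tilde G=G+O(\eta^2)$. The matrix $U'=VP^{-1}\tilde G^{-1/2}G^{1/2}$ has Gram matrix $G$, and $V=U'P'$ with $P'=P+O(\eta^2)$. By (\ref{eq:positive}) all entries of $P$ are at least $c\eta$, so those of $P'$ are positive. This proves (i).

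For (ii), fix $R\geq R_0$ such that $Ce^{-cR}\leq\varepsilon'$ in Lemma \ref{lem:tail}. Let $\varrho$ be the restriction of $\mu/m$ to $H_R$, and put $X=A^{-1/2}U^Ty$ and $X'=A^{-1/2}V^Ty$. Since $P$ commutes with $A$,
\begin{equation}\label{eq:close}
\|Q^{1/2}(V-U)A^{-1/2}\|\leq2\eta .
\end{equation}
By (\ref{eq:compare}) and Lemma \ref{lem:local}, the densities of $X$ and $X'$ satisfy the bounds of Lemma \ref{lem:cone} with constants independent of $\eta$. (For the lower bounds, adjoin $\lambda$ to the span and note that $\|p\|\leq1$ implies $y\in H_R$.) Also $\int\|X-X'\|^2d\varrho\leq Ce^{2R}\eta^2$.

Apply Lemma \ref{lem:cone} to the cone $A^{-1/2}[0,\infty)^k$. For small $\eta$ it gives $\mu(W(V)\cap H_R)\leq(1+\varepsilon')^2q$. Lemma \ref{lem:tail} then gives $\mu(W(V))\leq(1+4\varepsilon')q$. Finally, $F(s)=\mu(W_s(V))$ is log-concave and $F(s_0)\geq cq$. Hence $F(-\eta)\leq F(0)(F(0)/F(s_0))^{\eta/s_0}\leq C^{\eta}F(0)$, which proves (ii) for small $\eta$.

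Let $\Pi_r=H_r\cap\{|\ip by|\leq r\alpha_k\}$. By (ii) and Lemma \ref{lem:tail},
\begin{equation}\label{eq:window}
\mu(W_{-\eta}(V)\setminus\Pi_r)\leq Ce^{-cr}q\qquad(V\in\cV,\ r\geq R_0).
\end{equation}

{\it Step 3: many cones with small overlaps.} Let $E$ be the subspace of vectors in the span of $e_k,\dots,e_n$ which are $Q$-orthogonal to all $u_i$. Its codimension is less than $2k$, and $\|z\|_Q\leq C\alpha_{k-1}\|z\|$ on $E$ by (\ref{eq:shape}). Put $r=\sqrt{\ln n}$. Let $\mathcal Z$ be a maximal subset of $E\cap B_n(c_5\eta^2)$ with mutual $Q$-distances at least $e^{3r}\sigma_n$, and let
\[
\cF=\Big\{UP+\sum_{i<k}z_io_i^T\ \Big|\ z_1,\dots,z_{k-1}\in\mathcal Z\Big\}.
\]
For small $c_5$ these matrices satisfy the inequalities defining $\cV$ with $\eta^2/2$ in place of $\eta^2$.

The $Q$-balls of radius $e^{3r}\sigma_n$ centered at the points of $\mathcal Z$ cover $E\cap B_n(c_5\eta^2)$. Comparing volumes in $E$ and using interlacing of eigenvalues, we obtain
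\[
\ln|\mathcal Z|\geq\sum_{j>2k}\ln\kappa_j-n\ln\frac{e^{3r}}{c_5\eta^2}=(1-o(1))S .
\]
Thus $\ln|\cF|\geq(1-o(1))(k-1)S$.

Let $V\neq V'$ belong to $\cF$. For some $i<k$ the vector $z=(V-V')o_i\in E$ has $\|z\|_Q\geq e^{3r}\sigma_n$. Take $y\in W_{-\eta}(V)\cap W_{-\eta}(V')\cap\Pi_r$. Since $Va=b$, we have $\sum_la_l\ip{v_l}{y}\leq r\alpha_k$, while each $\ip{v_l}{y}\geq-\eta\sigma_n$. By (\ref{eq:positive}), $\|V^Ty\|\leq Cr\sigma_n$. The same holds for $V'$, and so $|\ip zy|\leq Cr\sigma_n$.

By (\ref{eq:close}), the columns of $VA^{-1/2}$ together with $z/\|z\|_Q$ are within $2\eta$ of a $Q$-orthonormal system. So, by Lemma \ref{lem:local}, the $\pi$-density of $(V^Ty,\ip zy)$ is at most $C/(\alpha_1\cdots\alpha_k\|z\|_Q)$. By (\ref{eq:compare}) and (\ref{eq:shape}), the set of such $y$ has $\mu$-measure at most $Ce^{2r}r^{k+1}e^{-3r}q$. Adding (\ref{eq:window}), we get
\begin{equation}\label{eq:overlap}
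\mu(W_{-\eta}(V)\cap W_{-\eta}(V'))\leq\chi q,\qquad \chi=Ce^{-c\sqrt{\ln n}}.
\end{equation}

{\it Step 4: an almost empty cone.} Let $T=\min_{V\in\cF}|\cM\cap W_{-\eta}(V)|$ and $p_V=\mu(W_{-\eta}(V))$. Let $Z$ be the sum of $(1-p_V)^{-M}$ over those $V\in\cF$ for which $W_{-\eta}(V)$ misses $\cM$. Then $\E Z=|\cF|$. By (\ref{eq:overlap}) and $q\to0$,
\[
\frac{\E Z^2}{(\E Z)^2}\leq\frac{\max_V(1-p_V)^{-M}}{|\cF|}+e^{2\chi Mq}.
\]
The first term is at most $1$, because $Mp_V\leq(1-\varepsilon/2)(k-1)S$ by (ii). The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\Pr(T=0)\geq\tfrac12\exp(-C\chi\,n\ln n).
\end{equation}

Let $T_j$ be the value of $T$ computed without $y_j$, and let $V_j$ attain it. Then $0\leq T-T_j\leq1$, and $T=T_j$ unless $y_j\in W_{-\eta}(V_j)$. As $V_j$ is independent of $y_j$, the variable $\zeta_j=\E(T-T_j|y_1,\dots,y_j)\in[0,1]$ satisfies $\E(\zeta_j|y_1,\dots,y_{j-1})\leq2q$.

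The increments of the Doob martingale of $T$ are $\zeta_j-\E(\zeta_j|y_1,\dots,y_{j-1})$. They are bounded by $1$ and have conditional variances at most $2q$. Freedman's inequality \cite{Freedman} with $u=n/\ln^{10}n$ yields
\[
\Pr(|T-\E T|\geq u)\leq2\exp\Big(-\frac{u^2}{4Mq+2u}\Big)\leq2\exp\Big(-\frac{cn}{\ln^{21}n}\Big).
\]
This is smaller than the bound (\ref{eq:second}), which forces $\E T<u$. Hence $T\leq2u$ with probability at least $1-e^{-\sqrt n}$.

{\it Step 5: expelling the remaining points.} Let $\Pi=\Pi_{D\ln n}$, where the constant $D$ is chosen by (\ref{eq:window}) so that
\begin{equation}\label{eq:outside}
M\mu(W(V)\setminus\Pi)\leq n^{-B-1}\quad\text{for all }V\in\cV.
\end{equation}
Let $J=\{j\mid y_j\in\Pi\}$. Take the first $V\in\cF$, in a fixed order, which minimizes the number of $j\in J$ with $y_j\in W_{-\eta}(V)$. For $j\in J$ put $d_j=\max\{\varphi_V(y_j)+\eta,0\}$.

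Suppose that $T\leq2u$ and that (\ref{eq:rip}) holds with $R=D\ln n$. Since $Va=b$, we have $d_j\leq C\ln n$. At most $2u$ of the $d_j$ are non-zero, so $\|d\|\leq C\sqrt n/\ln^4n$. By (\ref{eq:rip}), for all $\xi\in\Real^J$,
\[
\ip\xi d\leq\|\xi\|\,\|d\|\leq\frac1{\ln n}\Big(\Big\|\sum\xi_jw_j\Big\|+\|\xi\|_1\Big).
\]
The right-hand side is the support function of the convex set
\[
\{(\ip z{w_j})_{j\in J}\mid\|z\|\leq1/\ln n\}+[-1/\ln n,1/\ln n]^J .
\]
So $d$ belongs to this set. That is, there is $z$ with $\|z\|\leq1/\ln n$ and $|\ip z{w_j}-d_j|\leq1/\ln n$ for all $j\in J$.

Take the shortest such $z$, and put $v=\sigma_nQ^{-1/2}z$ and $\hat V=V-v\mathbf 1^T$. Then $\|v\|\leq1/\ln n$ and $\|v\|_Q\leq\sigma_n/\ln n$, so $\hat V\in\cV$. For $j\in J$,
\[
\varphi_{\hat V}(y_j)=\varphi_V(y_j)-\ip z{w_j}\leq-\eta+1/\ln n<0 .
\]
Thus $W(\hat V)$ contains no sample point from $\Pi$.

If no such $z$ exists, put $\hat V=UP$. In all cases $\hat V\in\cV$ is a function of $\cM\cap\Pi$ only. Hence, when $y_j\notin\Pi$, it coincides with the matrix computed without $y_j$, and that matrix is independent of $y_j$. By (\ref{eq:outside}), the probability that $W(\hat V)$ contains a sample point outside $\Pi$ is at most $n^{-B-1}$. Altogether, $W(\hat V)\cap\cM=\emptyset$ with probability at least $1-n^{-B}$, and (i) completes the proof. $\square$

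\subsection{Typical points in high dimensions}\label{sec:typical}

We now return the origin to the mean of $\mu$ and assume that the data are whitened.

\begin{thm}\label{thm:typical}
Let $\mu$ be isotropic and log-concave, let $k\geq2$, and let $x$ be drawn from $\mu$. For large $n$, with probability at least $1-4/\ln n$, the point $x$ is $4$-regular and
\[
c\sqrt n\leq\kappa_k\leq\kappa_1\leq Cn^3\ln^3n .
\]
At such a point Theorem \ref{thm:main} applies, and
\begin{equation}\label{eq:gain}
c\,n^{(k+1)/2}\ln n\leq q_1M^*\leq n^{3k},\qquad c\sqrt n\leq\frac{M^*_{k+1}}{M^*_k}\leq Cn^3\ln^3n .
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:typical}.} The sets $K_s=\{I\leq s\}$ are convex, and $I(0)=0$. The theorem rests on the following lemma, which will be used again in Section \ref{sec:all}.

\begin{lem}\label{lem:regular}
Let $\mu$ be isotropic, $n$ large, $s\geq1$ and $0<\delta\leq1/2$.
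\begin{itemize}
\item[(a)] $\mu((1-\delta)Y)\geq e^{-3n\delta}\mu(Y)$ for every Borel set $Y$.
\item[(b)] $\mu(K_{3n})\geq e^{-2n}$ and $\mu(K_{3n\ln n})\geq1-4/n$.
\item[(c)] On $(1-\delta)K_s$ both $\kappa_1$ and $\tau$ are at most $Cs^2/\delta$.
\item[(d)] $\kappa_1\cdots\kappa_n\geq(c\sqrt n)^n/\tau$ outside a set of measure at most $e^{-4n}$.
\end{itemize}
\end{lem}
{\it Proof of Lemma \ref{lem:regular}.} Let $f^*=\sup f$ and $\psi=\ln(f^*/f)$. Integrating $f((y+y')/2)\geq\sqrt{f(y)f(y')}$ over $y$ and maximizing over $y'$, we get
\begin{equation}\label{eq:root}
\int e^{\psi/2}d\mu=\sqrt{f^*}\int\sqrt f\leq2^n .
\end{equation}

(a) The function $\psi$ is convex, so $\psi(0)\leq n\ln4$ by (\ref{eq:root}) and Jensen's inequality. Therefore $f((1-\delta)y)\geq f(y)^{1-\delta}f(0)^\delta\geq4^{-n\delta}f(y)$. Also $(1-\delta)^n\geq4^{-n\delta}$, and (a) follows.

(b) Substitute $(1-\delta)y+\delta y'$ for the variable in the integral defining $\Lambda$, and use $f((1-\delta)y+\delta y')\geq e^{-\psi(y)}f(y')$. This gives
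\[
\Lambda(\theta)\geq n\ln\delta-\psi(y)+(1-\delta)\ip\theta y+\Lambda(\delta\theta).
\]
Since $\Lambda\geq0$, we obtain $I((1-\delta)y)\leq n\ln(1/\delta)+\psi(y)$. By (\ref{eq:root}), the set $\{\psi\leq2n\}$ has measure at least $1-(2/e)^n$. Apply (a) to this set with $\delta=1/2$ and with $\delta=n^{-2}$.

(c) By (F1), $\Lambda(\theta)\geq c\|\theta\|-C$, so $I\leq C$ on $B_n(c)$. For $x\in(1-\delta)K_s$ and $\|h\|\leq c$, convexity gives $I(x+\delta h)\leq s+C$. If $\|\theta\|_\Sigma\leq c$, then (F1) applied to $\nu$ gives $\Lambda(\lambda+\theta)\leq\Lambda(\lambda)+\ip\theta x+C$. Hence
\[
s+C\geq I(x+\delta h)\geq I(x)+\delta\ip{\lambda+\theta}{h}-C .
\]
Thus $\|\lambda+\theta\|\leq Cs/\delta$ for all such $\theta$. It follows that $\|\lambda\|$, $\|\Sigma^{-1/2}\|$ and $1/\sigma_n$ are at most $Cs/\delta$.

The relative entropy of $\nu$ with respect to $\mu$ is $I(x)\leq s$. For a unit vector $\theta$, the entropy inequality gives
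\[
c\int|\ip\theta y|\,d\nu\leq s+\ln\int e^{c|\ip\theta y|}d\mu\leq Cs.
\]
The density of $\ip\theta y$ under $\nu$ is at most $C/\|\theta\|_\Sigma$, so the left-hand side is at least $c\|\theta\|_\Sigma$. Thus $\sigma_1\leq\|\Sigma\|^{1/2}\leq Cs$, and (c) follows.

(d) We change variables by $dx=\det\Sigma\,d\lambda$. The density of $\nu$ at $x$ is at least $f(x)$, so $f(x)^2\det\Sigma\leq C^n$ by (F2). For $Y=\{x\mid\|\lambda(x)\|\leq\varepsilon_1\sqrt n\}$ this gives
\[
\int_Yf^2\leq C^n\vol B_n(\varepsilon_1\sqrt n)\leq(C\varepsilon_1)^n.
\]
Isotropy implies $f^*\geq c^n$, so $\int\sqrt f\leq C^n$ by (\ref{eq:root}). By H\"older's inequality,
\[
\mu(Y)\leq\Big(\int_Yf^2\Big)^{1/3}\Big(\int\sqrt f\Big)^{2/3}\leq(C\varepsilon_1^{1/3})^n .
\]
Next, $f^*\leq C^n$ by (F2). So the set of $x\notin Y$ with $\det\Sigma\leq(\varepsilon_2n/\|\lambda\|^2)^n$ has measure at most
\[
f^*\int_{\|\lambda\|>\varepsilon_1\sqrt n}\Big(\frac{\varepsilon_2n}{\|\lambda\|^2}\Big)^nd\lambda\leq(C\varepsilon_2/\varepsilon_1)^n .
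\]
Choose the constants $\varepsilon_1$ and then $\varepsilon_2$ so that the two bounds add up to at most $e^{-4n}$. Outside these two sets,
\[
\kappa_1\cdots\kappa_n=\frac{(\det\Sigma)^{1/2}}{\tau\sigma_n^n}\geq\frac{\|\lambda\|^n(\det\Sigma)^{1/2}}{\tau}\geq\frac{(\varepsilon_2n)^{n/2}}{\tau}.\quad\square
\]

To prove the theorem, take $s=3n\ln n$ and $\delta=1/(n\ln n)$. By the lemma, with probability at least $1-4/\ln n$ we have $\kappa_1,\tau\leq Cn^3\ln^3n$ and $\kappa_1\cdots\kappa_n\geq(c\sqrt n)^n$. Such a point is $4$-regular. Since $\kappa_1\cdots\kappa_n\leq\kappa_1^{k}\kappa_k^n$, it also has $\kappa_k\geq c\sqrt n$. The estimates (\ref{eq:gain}) follow from Theorem \ref{thm:depth} and $S\asymp n\ln n$. $\square$

\subsection{Separation of all points of a random finite set}\label{sec:all}

It is not known in advance which point will turn out to be an error. Let $\mathcal P_M$ be the probability that {\it every} point of $\cM$ is separable from the others by $k$ uncorrelated neurons. This event is decided by the deepest points of the sample, which are not typical.

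\begin{thm}\label{thm:all}
Fix $k\geq2$ and $\varepsilon\in(0,1/2)$. Put $N_\pm=M\mu\{x\mid M_k^*(x)\leq(1\pm\varepsilon)M\}$. As $n\to\infty$, uniformly in $M$ and in the isotropic log-concave measure $\mu$,
\[
e^{-N_+}-o(1)\leq\mathcal P_M\leq e^{-N_-}+o(1).
\]
\end{thm}
{\it Proof.} The half-space $\{y\mid\ip\lambda{y-x}\geq0\}$ has measure at most $e^{-I(x)}$. Since $S\geq n\ln2$, this gives
\begin{equation}\label{eq:crude}
M_k^*(x)\geq e^{I(x)}n\ln2 .
\end{equation}
Let $M'=\min\{M,e^{3n}\}$, $s=\ln M'$ and $D=1+9(k+1)/c_0$, with $c_0$ from (F4).

{\it Case 1: $M'\mu(K_s)\leq n^D$.} Then $M=M'$ by Lemma \ref{lem:regular}(b).

For a sample point $x\notin K_s$ we use the argument of \cite[Theorem 3]{GBRT}. The half-space above has measure at most $1/M$, so it contains $n$ or more other points with probability at most $1/n!$. If it contains fewer, the projections of the corresponding vectors $y_j-x$ onto $\lambda^\perp$ are almost surely linearly independent. A second neuron with weights in $\lambda^\perp$ then removes them all, and further neurons only shrink the cone. As $M/n!\to0$, all sample points outside $K_s$ are separable with probability $1-o(1)$. By (\ref{eq:crude}) they all have $M_k^*>2M$.

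If $s\leq c_0n$, then by (F4) there are no other points with probability $1-o(1)$. Otherwise apply Lemma \ref{lem:regular} with $\delta=n^{-D-2}$, and let $B=D+5$. The expected number of sample points in $K_s$ which are not $B$-regular is at most $3n\delta\,n^D+Me^{-4n}=o(1)$. Now apply Theorem \ref{thm:main}, with $\varepsilon/2$, to each regular sample point in $K_s$ and the other $M-1$ points. The expected number of exceptions is at most $n^{D-B}$.

Thus, outside an event of probability $o(1)$, all sample points with $M_k^*>(1+\varepsilon)M$ are separable, and none with $M_k^*\leq(1-\varepsilon)M$ is. So $\mathcal P_M$ lies between $(1-N_+/M)^M-o(1)$ and $(1-N_-/M)^M+o(1)$. These powers differ from $e^{-N_\pm}$ by at most $1/M$, and $N_\pm=0$ for $M\leq n/3$ by (\ref{eq:crude}).

{\it Case 2: $M'\mu(K_s)>n^D$.} Then $s>c_0n$ by (F4). Let $s'=s-3(k+1)\ln n$. Since $K_{s'}\supset(s'/s)K_s$, Lemma \ref{lem:regular}(a) gives $\mu(K_{s'})\geq n/M'$. By the same lemma with $\delta=1/(12n)$, a subset of $K_{s'}$ of measure at least $n/(2M')$ consists of $4$-regular points with $\kappa_1,\tau\leq Cn^3$. On this subset $M_k^*\leq n^{3k+2}e^{s'}\leq M/n$ by Theorem \ref{thm:depth}. Hence $N_\pm\geq n/2$.

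With probability $1-o(1)$ the first half of the sample contains a point of this subset. By Theorem \ref{thm:main}(a), with probability $1-o(1)$ the first such point is not separable from the second half. So $\mathcal P_M$ and $e^{-N_\pm}$ all tend to zero. $\square$

\section{Discussion}\label{sec:discussion}

\subsection{One neuron or several}

If $M\geq3n/q_1$, then $x$ lies in the convex hull of $\cM$ with probability at least $1-2^{-n}$ \cite{HLO}, and no single neuron separates it. By (\ref{eq:gain}), two uncorrelated neurons pass this barrier by a factor of at least $c\sqrt n\ln n$. The advantage of small ensembles anticipated in \cite{GBRT} is therefore real for every whitened log-concave distribution. It is, however, only polynomial, since one neuron already handles $M=o(1/q_1)$ points.

Exact orthogonality is not essential. By Theorem \ref{thm:depth}, replacing it with any family $\cG$ with a fixed $\gamma$ changes $M^*$ by a bounded factor.

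\subsection{One-trial and trained correctors}

A network chosen without looking at $\cM$ succeeds with probability at most $(1-q)^M$, and this value can be approached. The capacity of one-trial correctors is thus of order $1/q$. The proof of Theorem \ref{thm:depth} attains this order by an explicit rule, given $\lambda$ and $Q$. Theorem \ref{thm:main} shows that unrestricted training on the sample adds a factor $(k-1)S\asymp n\ln n$ and no more.

At typical points $1/q_4\geq cn^{3/2}/q_1$. Hence four uncorrelated neurons, built from the distribution alone, protect more data than any single neuron trained on the data themselves.

\subsection{Mixtures}

The polynomial bound on the gain needs log-concavity. Split $\Real^n$, $n$ even, into two halves. Take the equal mixture of three centered normal laws, whose standard deviations on the two halves are $(1/n,1/n)$, $(1,1/n)$ and $(1/n,1)$. Its covariance is a multiple of $\Id$. Let $x=(x',x'')$ be a typical point of the first component.

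Since $\|x\|\to0$, every half-space through $x$ has probability at least $1/7$, and one neuron fails at $M=21n$. Now consider the orthogonal directions $(x',0)$ and $(0,x'')$. Each component has standard deviation $1/n$ along at least one of them, while $\|x'\|,\|x''\|\geq1/(2\sqrt n)$. So $q_2\leq e^{-n/8}$, and the second neuron gives an exponential gain.

\section{Examples}\label{sec:examples}

In this section the neurons are uncorrelated, $k\geq2$, the symbol $\pi$ has its usual numerical meaning, and
\[
\Gamma_{n,k}=\frac{k-1}{2}\Big(\frac{2\pi n}{k}\Big)^{k/2}n\ln n .
\]

\subsection{Normal distribution}

Here $\lambda=x$, $\Sigma=\Id$, and $\kappa_j=(1+\|x\|^2)^{1/2}$ for $j<n$. The cone $x+W(U)$ has measure $\prod_i\bar\Phi(a_i)$, where $\bar\Phi$ is the standard normal tail and $a=U^Tx$ satisfies $\|a\|\leq\|x\|$. The function $u\mapsto-\ln\bar\Phi(\sqrt u)$ is increasing and concave, so $q_k=\bar\Phi(\|x\|/\sqrt k)^k$. For $\|x\|^2\sim n$ we obtain
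\[
M_k^*(x)\sim\Gamma_{n,k}\,e^{\|x\|^2/2}.
\]
Both lower bounds in (\ref{eq:gain}) are therefore attained up to constants.

\subsection{Equidistribution in a ball}

Separability, $q_k$ and $\kappa_j$ are unchanged by scaling, so we may work in $B_n(1)$. Let $\|x\|=r\in[1/2,1)$ and $\rho=\sqrt{1-r^2}$. A $k$-dimensional marginal has density $v_{n,k}(1-\|p\|^2)^{(n-k)/2}$, where $v_{n,k}\sim(n/2\pi)^{k/2}$. By monotonicity it is enough to consider $a=U^Tx$ with $a_i\geq0$ and $\|a\|=r$. The substitution $p=a+\rho^2z/n$ gives
\[
\mu(x+W(U))=\frac{v_{n,k}\rho^{n+k}}{n^k}\int_{[0,\infty)^k}\Big(1-\frac{2\ip az}{n}-\frac{\rho^2\|z\|^2}{n^2}\Big)_+^{\frac{n-k}{2}}dz .
\]
Along any sequence on which $a$ converges, the integral tends to $1/\prod a_i$, possibly infinite. This limit is least for $a_i=r/\sqrt k$. Hence, uniformly in $r$,
\[
q_k\sim\Big(\frac{k}{2\pi nr^2}\Big)^{k/2}\rho^{n+k}.
\]
By Theorem \ref{thm:depth}, $\kappa_2\asymp q_2/q_3\asymp\sqrt n/\rho$. By symmetry $Q$ has an eigenvalue of multiplicity $n-1$, so $\kappa_1=\dots=\kappa_{n-1}$. Therefore
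\begin{equation}\label{eq:ball}
M_k^*(x)\sim(k-1)\,n\ln\frac{\sqrt n}{\rho}\,\Big(\frac{2\pi nr^2}{k}\Big)^{k/2}\rho^{-n-k},
\end{equation}
and $x$ is regular as long as $1/\rho$ is bounded by a power of $n$. For two neurons and fixed $\rho$, the estimate of \cite[Theorem 3]{GBRT} is informative up to $M\approx(2/e)\,n\rho^{-n}$. The true threshold is asymptotic to $\frac\pi2(r/\rho)^2\,n^2\ln n\;\rho^{-n}$.

\begin{cor}
For the equidistribution in a ball, if $M\sim\beta\,\Gamma_{n,k}^{1/2}\,2^{n/2}$ with fixed $\beta>0$, then $\mathcal P_M\to e^{-\beta^2}$.
\end{cor}
{\it Proof.} Points with $r<1/2$ contribute at most $M2^{-n}=o(1)$ to $N_\pm$. By (\ref{eq:ball}), $M_k^*$ crosses the level $(1\pm\varepsilon)M$ where $r^2=1/2+O(\ln n/n)$. In this range $M_k^*\sim\Gamma_{n,k}\rho^{-n}$ and $(r\rho)^n\sim2^{-n}$. So $N_\pm\sim Mr^n\sim(1\pm\varepsilon)M^22^{-n}/\Gamma_{n,k}$. Apply Theorem \ref{thm:all} and let $\varepsilon\to0$. $\square$

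B\'ar\'any and F\"uredi \cite{BF} showed that linear separability of all points is lost by $M=n^{3/4+\varepsilon}2^{n/2}$. With two uncorrelated neurons the transition takes place at $M\asymp n\sqrt{\ln n}\;2^{n/2}$.

\section{Conclusion}\label{sec:conclusion}

For whitened log-concave data, the capacity of a small network with well conditioned weights is given by (\ref{eq:intro}). The Cram\'er transform sets its exponential scale. The longest axes of the local ellipsoid set the gain from each new neuron, and the volume of this ellipsoid, measured in units of its shortest axis, sets the gain from training. For this class of distributions, this answers the question of \cite{GBRT} about separation of a point by small networks.

Three problems remain open.
\begin{itemize}
\item The number of neurons is fixed in our theorems. The capacity for $k$ growing with $n$ is not determined.
\item The proof of Theorem \ref{thm:main}(b) searches through $\exp(\Theta(n\ln n))$ networks. We do not know whether an efficient algorithm can reach $M^*$.
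\item The sample is assumed to be independent. Sharp thresholds for dependent samples and for mixtures are not known to us.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ALPT} R. Adamczak, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.} 34:61--88, 2011. arXiv:0904.4723.

\bibitem{BF} I. B\'ar\'any, Z. F\"uredi. On the shape of the convex hull of random points. \emph{Probab. Theory Related Fields} 77:231--240, 1988.

\bibitem{BGP} S. Brazitikos, A. Giannopoulos, M. Pafis. Half-space depth of log-concave probability measures. \emph{Probab. Theory Related Fields} 188:309--336, 2024.

\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.

\bibitem{CT} E. Cand\`es, T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51:4203--4215, 2005.

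\bibitem{CS} M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4:254--270, 2010.

\bibitem{Freedman} D.A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3:100--118, 1975.

\bibitem{Frieze} A.M. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81:171--175, 1990.

\bibitem{GBRT} A.N. Gorban, R. Burton, I. Romanenko, I.Yu. Tyukin. One-trial correction of legacy AI systems and stochastic separation theorems. \emph{Information Sciences} 484:237--254, 2019. arXiv:1610.00494.

\bibitem{GGGMT} A.N. Gorban, A. Golubkov, B. Grechuk, E.M. Mirkes, I.Y. Tyukin. Correction of AI systems by linear discriminants: probabilistic foundations. \emph{Information Sciences} 466:303--322, 2018.

\bibitem{GMT} A.N. Gorban, V.A. Makarov, I.Y. Tyukin. The unreasonable effectiveness of small neural ensembles in high-dimensional brain. \emph{Phys. Life Rev.} 29:55--88, 2019.

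\bibitem{GT} A.N. Gorban, I.Y. Tyukin. Stochastic separation theorems. \emph{Neural Networks} 94:255--259, 2017.

\bibitem{GGMT} B. Grechuk, A.N. Gorban, E. Mirkes, I.Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

\bibitem{GGT} B. Grechuk, A.N. Gorban, I.Y. Tyukin. General stochastic separation theorems with optimal bounds. \emph{Neural Networks} 138:33--56, 2021.

\bibitem{HLO} S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields} 185:705--746, 2023.

\bibitem{Klartag} B. Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.} 16:1274--1290, 2006.

\bibitem{KL} B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.

\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30:307--358, 2007.

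\bibitem{MZZ} A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: the example of the negative perceptron. \emph{Probab. Theory Related Fields} 188:805--910, 2024.

\bibitem{Pafis} M. Pafis. Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972, 2026.

\bibitem{Paouris} G. Paouris. Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.} 16:1021--1049, 2006.

\bibitem{TGGP} I.Y. Tyukin, A.N. Gorban, S. Green, D. Prokhorov. Fast construction of correcting ensembles for legacy artificial intelligence systems: algorithms and a case study. \emph{Information Sciences} 485:230--247, 2019. arXiv:1810.05593.

\end{thebibliography}

\end{document}
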